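# Single facility location problems with low-dimensional zero-distance regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single facility location problems in $\mathbb R^n$ in which each of the $m$ existing facilities has a zero-distance region lying in a known flat of dimension at most $k$. Each distance is either the Euclidean distance to a convex set, or a gauge whose square is smooth and strongly convex transversally to the flat, with condition number $\kappa$. For every finite monotone globalizing gauge, we prove that $O((k+1)\kappa\log(2\kappa)\log(1/\varepsilon))$ joint evaluations of the distances and their gradients solve the problem on a compact convex set with normalized error $\varepsilon$. This bound counts evaluations only, and it involves neither $n$ nor $m$. For this class of distances it is optimal among deterministic methods when $\kappa$ is fixed, $k\ge2$ and $\varepsilon$ is small. For the Weber problem we also give a randomized reduction to problems of dimension $k+2$. For Euclidean distances to lines, or to flats of any fixed dimension, it achieves expected relative error $\varepsilon$ in expected time $O(mn\log(1/\varepsilon)+m\log(1/\varepsilon)\log(m/\varepsilon))$.

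**Key words:** Continuous location, Gauges, Weber problem, Oracle complexity

## 1 Introduction

In many location models an existing facility is served at no cost from a whole region. A customer may be met anywhere along a road, a camera locates an object only up to a line of sight, and a record with $k$ missing entries determines only a $k$-dimensional flat.

Hinojosa and Puerto [12] modelled such zero-distance regions by gauges with unbounded unit balls. They described the optimal sets through the elementary convex sets of Durier and Michelot [6], and they reduced the polyhedral Weber and minimax problems to linear programs. (See Nickel et al. [16] for facilities represented by convex sets.) Their description presupposes optimal multipliers. It leaves open how much work is needed to find a solution when the gauges are not polyhedral.

For $m$ facilities in $\mathbb R^n$, the general methods pay either for the size of the problem or for the accuracy $\varepsilon$. Cutting plane methods evaluate the objective $O(n\log(1/\varepsilon))$ times, and subgradient methods $O(\varepsilon^{-2})$ times (see Nemirovski and Yudin [15]). Interior point methods for sums of Euclidean norms solve about $\sqrt m\log(1/\varepsilon)$ linear systems of order $n$ (see Xue and Ye [18], and Fliege [8] for gauges). Weiszfeld-type iterations for convex sets and flats were studied by Chi and Lange [3] and Aftab et al. [1].

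Three results are closer to ours.

- Cohen et al. [4] solve the Euclidean Weber problem for points in time $O(mn\log^3(1/\varepsilon))$. They show that the central path moves quickly in only one direction.
- Gao et al. [9] treat the Euclidean minimax problem for $k$-dimensional convex sets. Their core sets have size independent of $n$, but polynomial in $1/\varepsilon$.
- Dong et al. [5] minimize a sum of $m$ convex functions of $k$ coordinates each with $O(mk\log(mk/\varepsilon))$ calls to individual terms. These calls are made one after another, and gauges in general depend on all $n$ coordinates.

The simplest case beyond points is the sum of the distances to $m$ lines. The lines usually span the whole space, so the problem has no evident low-dimensional form. To our knowledge, no nearly linear algorithm with polylogarithmic dependence on $1/\varepsilon$ was known even here.

Our purpose is to show that the difficulty of these problems is governed by the dimension $k$ of the individual regions. We assume that each region lies in a known flat of dimension at most $k$, and that each distance is Euclidean or round in the sense of Definition 1, with a constant $\kappa$. First, we prove that nearly optimal solutions lie close to a flat of dimension $2k+1$. Second, we solve the problem on a compact convex set, for any finite monotone globalizing gauge, with a number of evaluations independent of $n$ and $m$. For fixed $\kappa$, $k\ge 2$ and small $\varepsilon$, the deterministic evaluation complexity is $\Theta(k\log(1/\varepsilon))$. Third, we give a randomized algorithm for the Weber problem, which runs in nearly linear time for flats of fixed dimension.

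Several tools are borrowed. We use the smoothing of Eyster et al. [7], the majorization of Weiszfeld [17], the center of gravity method [15] and the projection step of the level method [14]. Theorem 1 develops the one-direction phenomenon of [4]. Searching in the span of sampled facilities goes back to Bădoiu et al. [2].

Section 2 defines the distances and Section 3 formulates the problem. Section 4 describes the nearly optimal sets. Section 5 contains the resolution methods and the lower bound, and Section 6 closes with some remarks.

## 2 Mathematical preliminaries

We write $\|\cdot\|$ and $\operatorname{dist}$ for the Euclidean norm and distance, and $t_+=\max\{t,0\}$. A flat is an affine subspace. The gauge of a closed convex set $C\ni0$ is $\varphi(x)=\inf\{\alpha>0:x\in\alpha C\}$. A constant $\kappa\ge1$ is fixed throughout.

**Definition 1.** A finite gauge $\varphi$ is *$\kappa$-round off* a linear subspace $L$ if $q=\varphi^2/2$ is differentiable and
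$$\frac{1}{2\kappa}\operatorname{dist}(h,L)^2\le q(z+h)-q(z)-\langle\nabla q(z),h\rangle\le\frac12\|h\|^2\qquad\forall z,h. \tag{1}$$
A *distance function of type $(k,\kappa)$*, with flat $a+L$ of dimension at most $k$, is a function of one of the following forms:

(a) $f(x)=\varphi(x-a)$, where $\varphi$ is $\kappa$-round off $L$;

(b) $f(x)=\operatorname{dist}(x,\Omega)$, where $\Omega\subseteq a+L$ is nonempty, closed and convex.

The upper constant in (1) is a normalization, since a scale factor can be moved into the weight of the facility. Taking $z=0$ shows that the asymptotic cone $\{\varphi=0\}$ lies in $L$.

*Example 1. Quadratic gauges.* Let $H$ be positive semidefinite with largest eigenvalue $1$ and at most $k$ eigenvalues below $1/\kappa$. Then $\sqrt{\langle Hx,x\rangle}$ is $\kappa$-round off the span of the corresponding eigenvectors.

*Example 2. Conical regions.* Let $B$ be the Euclidean unit ball and $K$ a closed convex cone of dimension at most $k$. The gauge of $B+K$ is $\operatorname{dist}(\cdot,K)$, which is of type $(k,1)$.

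Let $f\ge0$ be a convex function such that $q=f^2/2$ is differentiable. Put $\ell_x(y)=f(x)+\langle\nabla q(x),y-x\rangle/f(x)$ if $f(x)>0$, and $\ell_x=0$ otherwise. In both cases $\ell_x$ is an affine minorant of $f$, exact at $x$, and
$$f(x)\ell_x(y)=f(x)^2+\langle\nabla q(x),y-x\rangle .$$
Given a flat $a+L$, let $\tilde x$ be the orthogonal projection of $x-a$ on $L^\perp$. Let $A(x)$ be the affine hull of $a+L$ and $x$. Notice that $\operatorname{dist}(y,A(x))=\min_t\|\tilde y-t\tilde x\|$.

**Definition 2.** Such a function $f$ is *based on* $a+L$ if
$$f(y)^2+t^2f(x)^2-2tf(x)\ell_x(y)\ge\|\tilde y-t\tilde x\|^2/\kappa\qquad\forall x,y,\quad\forall t\ge0. \tag{2}$$

**Lemma 1.** *A distance function of type $(k,\kappa)$ is based on its flat, is $1$-Lipschitz, and satisfies*
$$f(y)^2\le f(x)^2+2\langle\nabla q(x),y-x\rangle+\|y-x\|^2\le\ell_x(y)_+^2+\|y-x\|^2. \tag{3}$$

*Proof.* In case (a), the first inequality of (3) is the upper bound in (1). Inequality (2) is the lower bound in (1) for $z=t(x-a)$ and $z+h=y-a$, by homogeneity and Euler's identity $\langle\nabla q(x),x-a\rangle=f(x)^2$.

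In case (b), let $p,p'$ be the projections of $x,y$ on $\Omega$. Then $\nabla q(x)=x-p$, and the first inequality of (3) reads $f(y)^2\le\|y-p\|^2$. Moreover,
$$f(x)\ell_x(y)=\langle x-p,y-p\rangle\le\langle x-p,y-p'\rangle .$$
Hence the left side of (2) is at least $\|(y-p')-t(x-p)\|^2\ge\|\tilde y-t\tilde x\|^2$.

The second inequality of (3) follows from $2f\ell-f^2\le\ell_+^2$. Finally, (3) at $y=x-\nabla q(x)$ gives $\|\nabla q(x)\|\le f(x)$. Thus every $\ell_x$ is $1$-Lipschitz, and so is $f$. $\square$

The next lemma shows that one evaluation of $f$ provides a minorant of the same kind, at the price of one dimension.

**Lemma 2.** *Let $f$ be based on $a+L$ and let $z\in\mathbb R^n$. Then*
$$\hat f_z(y):=\big(\ell_z(y)_+^2+\operatorname{dist}(y,A(z))^2/\kappa\big)^{1/2}$$
*satisfies $\hat f_z\le f$ and is based on $A(z)$.*

*Proof.* For the inequality, apply (2) at $x=z$ with $t=\ell_z(y)_+/f(z)$, or with $t=0$ if $f(z)=0$.

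The function $\hat f_z$ is convex and its square is differentiable. Write $\ell=\ell_z$ and let tildes refer to the flat $A(z)$. Then
$$\hat f_z(x)^2+\langle\nabla(\hat f_z^2/2)(x),y-x\rangle=\ell(x)_+\ell(y)+\langle\tilde x,\tilde y\rangle/\kappa .$$
Therefore the left side of (2) for $\hat f_z$ is at least $(\ell(y)_+-t\ell(x)_+)^2+\|\tilde y-t\tilde x\|^2/\kappa$. $\square$

We shall use two classical results.

- *Grünbaum's inequality* [10]. A halfspace bounded by a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.
- *The ellipsoid method* [15]. Suppose that a convex $K$-Lipschitz function on $\mathbb R^\nu$ has a minimizer in a known ball of radius $\rho$. It can be minimized with error $\eta$ in $O(\nu^2\log(2+K\rho/\eta))$ iterations. Each uses one value, one subgradient and $O(\nu^2)$ further operations.

## 3 Problem formulation

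Let $f_1,\dots,f_m$ be distance functions of type $(k,\kappa)$, with flats $a_i+L_i$. Let $w_1,\dots,w_m$ be positive weights, and let $\gamma$ be a finite gauge on $\mathbb R^m$ that is nondecreasing on the nonnegative orthant. We consider the problem
$$F^*=\min_{x\in X}F(x),\qquad F(x)=\gamma(w_1f_1(x),\dots,w_mf_m(x)). \tag{P}$$
Here $X$ is a nonempty compact convex set of diameter at most $R$, where $R>0$. For an unconstrained problem, $X$ may be any ball containing an optimal solution. Subsection 5.3 dispenses with $X$.

*Remark 1.* The $l_1$-norm gives the Weber problem and the $l_\infty$-norm gives the minimax problem. Cent-dian and convex ordered median problems are also included.

Put $\Gamma(s)=\gamma(w_1(s_1)_+,\dots,w_m(s_m)_+)$. This function is finite, sublinear and nondecreasing on $\mathbb R^m$. The number $\Lambda=\Gamma(1,\dots,1)$ is a Lipschitz constant of $F$. We call $x\in X$ an *$\varepsilon$-solution* if $F(x)\le F^*+\varepsilon\Lambda R$.

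A method is given $X$, $R$, $\gamma$, $\kappa$, the weights and the flats. It learns about the distances through *rounds*. A round at a point $z$ returns $f_i(z)$ and $\nabla q_i(z)$ for all $i$, where $q_i=f_i^2/2$. In case (b), this amounts to projecting $z$ on each region.

For $r\ge0$ we define the smoothed objective
$$G(x,r)=\Gamma\Big(\sqrt{f_1(x)^2+r^2},\dots,\sqrt{f_m(x)^2+r^2}\Big).$$
It is jointly convex and nondecreasing in $r$, and
$$F(x)=G(x,0)\le G(x,r)\le F(x)+\Lambda r. \tag{4}$$

## 4 Geometrical description of nearly optimal sets

The following theorem uses only Definition 2. This will allow us to apply it to the minorants of Lemma 2.

**Theorem 1.** *Let $f_1,\dots,f_m$ be based on flats of dimension at most $k$, let $\Gamma$ be finite, sublinear and nondecreasing, and let $r>0$. Then the set*
$$\{y\in X:\ G(y,0)<\min_{x\in X}G(x,r)\}$$
*lies within distance $2\sqrt\kappa\,r$ of a flat of dimension at most $2k+1$.*

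*Proof.* Let $x$ minimize $G(\cdot,r)$ on $X$, and put $d_i=\sqrt{f_i(x)^2+r^2}$. By the chain rule for subdifferentials (Theorem VI.4.3.1 in [13]), there is $\lambda\in\partial\Gamma(d)$ such that the numbers $\omega_i=\lambda_i/d_i$ satisfy
$$\sum_i\omega_i\langle\nabla q_i(x),y-x\rangle\ge0\qquad\forall y\in X.$$
The properties of $\Gamma$ give $\lambda\ge0$, $\langle\lambda,d\rangle=G(x,r)$ and $\langle\lambda,\cdot\rangle\le\Gamma$.

Let $y$ belong to the set in the statement, and put $\tau_i=\operatorname{dist}(y,A_i(x))$. Lemma 2 and the Cauchy–Schwarz inequality give
$$d_if_i(y)\ge f_i(x)\ell_{i,x}(y)+\frac{r\tau_i}{\sqrt\kappa}=d_i^2-r^2+\langle\nabla q_i(x),y-x\rangle+\frac{r\tau_i}{\sqrt\kappa}.$$
Multiplying by $\omega_i$ and adding, we obtain
$$G(y,0)\ge G(x,r)+r\sum_i\omega_i\big(\tau_i/\sqrt\kappa-r\big).$$
Hence $W=\sum_i\omega_i$ is positive, and $\sum_i\omega_i\tau_i/W<\sqrt\kappa\,r$.

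Let $P_i$ be the orthogonal projection on the subspace $A_i(x)-x$, and let $M=\sum_i\omega_iP_i/W$. The eigenvalues of $M$ lie in $[0,1]$ and their sum is at most $k+1$. The span $E$ of the eigenvectors with eigenvalue greater than $1/2$ therefore has dimension at most $2k+1$. It does not depend on $y$, and
$$\operatorname{dist}(y-x,E)\le2\|(I-M)(y-x)\|\le2\sum_i\omega_i\tau_i/W<2\sqrt\kappa\,r.\qquad\square$$

Notice that the flat may change with $r$. A resolution method must therefore carry its information from one flat to the next.

## 5 Resolution methods

### 5.1 The problem with an arbitrary globalizing function

Let $Z\subset X$ be the nonempty finite set of points evaluated so far. These points determine a lower model and an upper bound:
$$\hat G(y,s)=\max_{z\in Z}\Gamma\Big(\big(\sqrt{\hat f_{i,z}(y)^2+s^2}\big)_{i}\Big),\qquad U=\min_{z\in Z,\ y\in X}\Gamma\Big(\big(\sqrt{\ell_{i,z}(y)_+^2+\|y-z\|^2}\big)_i\Big).$$
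Let $\bar y$ be a point $y$ attaining $U$. By Lemmas 1 and 2, we have $\hat G\le G$ and $F(\bar y)\le U$. For $s\ge0$ put
$$Q(s)=\{y\in X:\ \hat G(y,s)<U\}.$$
These sets are convex, and they shrink when $s$ or $Z$ grows.

**Lemma 3.**

1. *If $Q(s)=\emptyset$, then $F(\bar y)\le F^*+\Lambda s$.*
2. *Every point of $Q(s)$ is at distance greater than $s$ from $Z$.*
3. *If $y_0\in Q(2s)$, then $\frac12(y_0+Q(0))\subseteq Q(s)$.*
4. *If $s>0$ and $Q(s)=\emptyset$, then $Q(0)$ lies within $2\sqrt\kappa\,s$ of a flat of dimension at most $2k+3$.*

*Proof.* If $Q(s)=\emptyset$, then $U\le\min_X\hat G(\cdot,s)$, and part 1 follows from (4). If $y\in X$ and $\|y-z\|\le s$ for some $z\in Z$, comparison of the two definitions gives $\hat G(y,s)\ge U$. This proves part 2. Part 3 follows from the joint convexity of $\hat G$.

By Lemma 2, the $m|Z|$ functions $\hat f_{i,z}$ are based on flats of dimension at most $k+1$. The function $\hat G$ is their smoothed objective for the globalizing function $\max_z\Gamma$. Thus part 4 follows from Theorem 1. $\square$

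Put $\nu=\min\{n,2k+3\}$. The method begins with a round at any point of $X$, after which $Q(R)=\emptyset$ by part 2. It then performs stages $j=0,\dots,T-1$. Stage $j$ uses $r=r_j=2^{-j-2}R$. It starts with $Q(4r)=\emptyset$ and ends with $Q(2r)=\emptyset$.

At the start of the stage, use part 4 to choose a subspace $E$ of dimension $\nu$ such that $Q(0)$ lies within $8\sqrt\kappa\,r$ of a translate of $E$. Let $P$ be the orthogonal projection on $E$, and let $B_E$ be the unit ball of $E$. While $Q(2r)\ne\emptyset$, perform the following *sweep*.

1. Compute the centroid $c$ of the convex body $Y=P(\operatorname{cl}Q(r))+rB_E$ in $E$.
2. Make a round at any point of $S=\{y\in\operatorname{cl}Q(r):\|Py-c\|\le r\}$.
3. Update $S$, keeping $c$ fixed. If $S$ is empty, end the sweep. Otherwise make a round at the point of $S$ nearest to the last evaluated point, and repeat step 3.

The set in step 2 is nonempty because $c\in Y$.

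**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $T=\lceil\log_2(1/\varepsilon)\rceil$. For every problem (P) with distance functions of type $(k,\kappa)$, the final point $\bar y$ is an $\varepsilon$-solution. The number of rounds is*
$$O\big((k+1)\,\kappa\log(2\kappa)\,\log(1/\varepsilon)\big),$$
*with an absolute implied constant.*

*Proof.* After the last stage $Q(2^{-T}R)=\emptyset$, so the accuracy follows from part 1 of Lemma 3. It remains to count the rounds.

Let $z_0,\dots,z_J$ be successive points of one sweep. By part 2, $\|z_{t+1}-z_t\|\ge r$. The point $z_{t+1}$ is the projection of $z_t$ on a convex set containing $z_J$. Hence
$$\|z_J-z_t\|^2\ge\|z_J-z_{t+1}\|^2+r^2 .$$
Adding these inequalities, and splitting $z_J-z_0$ along $E$ and $E^\perp$, we get
$$Jr^2\le\|z_J-z_0\|^2\le(2r)^2+(16\sqrt\kappa\,r)^2 .$$
Thus a sweep has at most $261\kappa$ rounds.

When a sweep ends, the updated set $Y$ is convex and omits $c$. By separation and Grünbaum's inequality, its volume is at most $1-1/e$ times the former one. A nonempty $Y$ has volume at least $\beta=\operatorname{vol}(rB_E)$. The number $t_j$ of sweeps in stage $j$ is therefore finite.

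No rounds are made once $Q(0)$ is empty, so we consider only the stages that start with $Q(0)\ne\emptyset$. We construct integers $N_j\ge1$ such that, at the start of stage $j$, the set $Q(0)$ is covered by $N_j$ closed balls of radius $18\sqrt\kappa\,r_j$. We may take $N_0=1$. Given $N_j$, at the start of the stage we have
$$\operatorname{vol}\big(P(\operatorname{cl}Q(0))+rB_E\big)\le V:=(19\sqrt\kappa)^\nu N_j\beta .$$

Consider the moment when the last sweep of the stage begins, or the start of the stage if $t_j=0$. Choose a maximal subset of $P(Q(0))$ with mutual distances greater than $4r$, and let $N_{j+1}$ be its size. Then $Q(0)$ is covered by $N_{j+1}$ balls of radius
$$\sqrt{16+64\kappa}\;r\le18\sqrt\kappa\,r_{j+1},$$
and it remains covered from then on.

If $t_j=0$, the balls of radius $r$ in $E$ about the chosen points are disjoint, and so $N_{j+1}\beta\le V$. If $t_j\ge1$, then $Q(2r)\neq\emptyset$ at the chosen moment. Part 3 gives $N_{j+1}$ points of $P(Q(r))$ with mutual distances greater than $2r$. Hence
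$$N_{j+1}\beta\le\operatorname{vol}Y\le(1-1/e)^{t_j-1}V .$$
In both cases,
$$N_{j+1}\le(19\sqrt\kappa)^\nu(1-1/e)^{t_j-1}N_j .$$
We multiply these inequalities and use $N_0=1$ and $N_j\ge1$. This gives $\sum_jt_j\le T\big(1+3\nu\ln(19\sqrt\kappa)\big)$, and the result follows. $\square$

### 5.2 A lower bound

The dependence on $k$ and $\varepsilon$ in Theorem 2 cannot be improved. The proof adapts to gauges the resisting oracle of Nemirovski and Yudin [15] and the local smoothing of Guzmán and Nemirovski [11].

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge k\ge2$ and $0<\varepsilon\le ck^{-4}$. Any deterministic method that finds an $\varepsilon$-solution of every problem (P) with gauges of type $(k,1)$ needs at least $ck\log(1/\varepsilon)$ rounds on some of them. This holds even if rounds outside $X$ are allowed.*

*Proof.* It suffices to treat $n=k$. For larger $n$, replace the gauge $\varphi(z)$ below by $(\varphi(z)^2+\|z'\|^2)^{1/2}$, with $z'\in\mathbb R^{n-k}$, and replace $X$ by $X\times\{0\}$.

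Fix an integer $N\ge1$ and put
$$l=k-1,\qquad\theta=1/32,\qquad\delta=\theta^{2N}/(100k^{3/2}),\qquad w=400/\delta .$$
Write $z=(x,s)\in\mathbb R^l\times\mathbb R$, and let $X=[-4,4]^l\times\{1\}$ and $R=8\sqrt l$. Given a nonnegative maximum $\psi$ of finitely many linear functions, called pieces, define
$$F(z)^2=\min_y\{\psi(y)^2+w^2\|z-y\|^2\}. \tag{5}$$
Write $F=w\varphi$. Then $\varphi^2/2$ is a Moreau envelope. It is convex and positively homogeneous of degree two, and it has the $1$-Lipschitz gradient $z-y$, where $y$ is the minimizer in (5). Thus $\varphi$ is a gauge that is $1$-round off $\mathbb R^k$, and we have a problem (P) with $m=1$ and $\Lambda=w$.

An adversary starts with $\psi=2\|x\|_\infty$ and adds pieces during phases $p=0,\dots,N-1$, each lasting $l$ rounds. We specify a piece by its values for $s=1$. Put $c_0=12$ and $x_0=0$. Phase $p$ uses the coordinates $\xi=\theta^{-p}(x-x_p)$. It begins by adding all the pieces
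$$c_p+\theta^{2p}(\pm\xi_j-5),\qquad j=1,\dots,l.$$
At the $t$-th point $(x,s)$ of the phase, the adversary computes $\xi$ at $x/s$. Among the indices not yet used in the phase, it selects $j$ with the largest $|\xi_j|$, and $\sigma_j\in\{\pm1\}$ with $\sigma_j\xi_j=|\xi_j|$. If $s\le0$, it selects any unused index and any sign. It adds the piece
$$c_p+\theta^{2p}(\sigma_j\xi_j-t/l)$$
and answers according to (5). At the end of the phase it sets $x_{p+1}=x_p-3\theta^p\sigma$ and $c_{p+1}=c_p-\frac32\theta^{2p}$.

We have $10<c_p\le12$, and $\|x_{p'}-x_p\|_\infty\le3.1\,\theta^p$ for $p'\ge p$. In every added piece the coefficient of $s$ lies in $[7,12]$, and one coordinate of $x$ appears, with a coefficient of modulus at most $1$. Hence all pieces are $13$-Lipschitz.

Let $z$ be a point answered in phase $p$ with the function $\psi$, and let $\pi$ be a piece added later. We claim that
$$\pi(z)\le\psi(z)-\delta\|z\| . \tag{6}$$
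If $s\le0$ or $\|x\|_\infty\ge24s$, then $2\|x\|_\infty-\pi(z)\ge\|z\|_\infty/2$, which suffices. Otherwise we may assume that $s=1$, so that $\|z\|\le24\sqrt k$. If $\pi$ belongs to phase $p$, the choice of $j$ gives $\psi(z)-\pi(z)\ge\theta^{2p}/l$. If it belongs to a later phase, then
$$\pi(z)\le c_p+\theta^{2p}\big(-\tfrac32+\theta(\|\xi\|_\infty+4)\big),\qquad\psi(z)\ge c_p+\theta^{2p}\max\{\|\xi\|_\infty-5,-1\}.$$
The difference is at least $\theta^{2p}/4$. This proves (6).

The minimizer in (5) satisfies $w\|z-y\|\le\psi(z)\le13\|z\|$. By (6),
$$\pi(y)-\psi(y)\le(338/w-\delta)\|z\|\le0 .$$
Later pieces therefore change neither the minimizer nor the minimum. All the answers are correct for the final function.

In the coordinates of phase $p$, the point $x_N$ is within $0.1$ of $-3\sigma$ in the maximum norm. Every piece of that phase is thus at most $c_p-1.9\,\theta^{2p}\le c_N$ at $(x_N,1)$. Since also $2\|x_N\|_\infty<c_N$, we have $F^*\le c_N$.

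On the other hand, a point of $X$ evaluated in phase $p$ has $\psi\ge c_p-\theta^{2p}\ge c_N+\theta^{2N}$. By the Cauchy–Schwarz inequality,
$$\psi(z)\le\psi(y)+13\|z-y\|\le(1+169/w^2)^{1/2}F(z).$$
So this point has $F\ge c_N+\theta^{2N}/2$.

If the method makes fewer than $lN$ rounds, treat its output as one more evaluated point and complete the phases arbitrarily. The error of the output is at least
$$\theta^{2N}/2\ge\frac{\theta^{4N}}{640000\,k^2}\,\Lambda R .$$
For small $c$ and $N=\lfloor\frac1{40}\log_2(1/\varepsilon)\rfloor$, this exceeds $\varepsilon\Lambda R$. $\square$

*Remark 2.* The value $\varphi(z)$ above is the distance from $(z,0)$ to the epigraph of $\psi/w$, a convex cone in $\mathbb R^{k+1}$. Thus the lower bound also holds for Euclidean distances to cones of dimension $k+1$, provided that rounds are confined to the feasible set, as they are in Theorem 2.

### 5.3 The Weber problem

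Theorem 2 does not bound the work between rounds. For the Weber problem there is a simpler method for which we can bound it.

From now on $F=\sum_iw_if_i$ and $F^*=\inf_{\mathbb R^n}F$. The infimum need not be attained. For a point $x$ and $r>0$ put
$$d_i=\sqrt{f_i(x)^2+r^2},\qquad\omega_i=w_i/d_i,\qquad W=\sum_i\omega_i,\qquad\mu=r^2W,\qquad g=\nabla_xG(x,r).$$
Let $\Delta(x,r)=G(x,r)-F^*$ and $D(r)=\inf_x\Delta(x,r)$. From (3) and the concavity of the square root we get
$$G(x+h,s)\le G(x,r)+\langle g,h\rangle+\tfrac W2\big(\|h\|^2+s^2-r^2\big). \tag{7}$$

**Lemma 4.** *We have $D(r)/4\le D(r/2)\le D(r)/2$ and*
$$\frac{D(r)^2}{2\Delta(x,r)}\le\mu\le2\Delta(x,r).$$

*Proof.* The function $G$ is concave in $r^2$, which gives $D(r/2)\ge D(r)/4$. The function $D$ is convex and $D(0)=0$, so $D(tr)\ge tD(r)$ for $t\ge1$.

Since $d_i-f_i(x)\ge r^2/(2d_i)$, we have $\mu\le2\Delta$. If $D=D(r)>0$, take $t=2\Delta/D$. By (7),
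$$2\Delta\le D(tr)\le\Delta+t^2\mu/2,$$
which is the remaining inequality. $\square$

A *step* at $(x,r)$ is defined as follows, with $\eta=\mu/(2400\kappa)$.

1. Draw a facility $i$ with probability $\omega_i/W$.
2. Minimize $G(\cdot,r)$ with error at most $\eta$ on the flat $S=A_i(x)+\mathbb Rg$. Let $x'$ be the result.
3. If $G(x',r)\le G(x,r)-\eta$, the step is a *success* and $x'$ replaces $x$. Otherwise it is a *failure*.

Notice that $\dim S\le k+2$.

**Lemma 5.** *If $\Delta(x,r)>2D(r)$, a step succeeds with probability at least $1/2$.*

*Proof.* We omit the argument $r$. By Lemma 4, $\Delta-D>\mu/4$. Hence there is a point where $G<G(x)-\mu/24$. Let $y$ be the first point on the segment from $x$ to it at which $G(y)=G(x)-\mu/24$. For $z=(x+y)/2$ we then have
$$G(x)+G(y)-2G(z)\le\mu/24. \tag{8}$$

Fix a facility and drop its index. For any point $u$, put
$$d(u)=\sqrt{f(u)^2+r^2},\qquad v(u)=(\tilde u/\sqrt\kappa,\ r)/d(u).$$
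Apply (2) to the pair $(z,u)$ with $t=d(u)/d(z)$, and add $(1-t)^2r^2$ to both sides. This gives
$$d(u)-d(z)-\langle\nabla d(z),u-z\rangle\ge\tfrac12d(u)\|v(u)-v(z)\|^2 .$$
We add the cases $u=x$ and $u=y$. Writing now $t=d(y)/d(x)$ and $\tau=\operatorname{dist}(y,A(x))$, we obtain
$$
\begin{aligned}
d(x)+d(y)-2d(z)&\ge\frac{d(x)d(y)}{2(d(x)+d(y))}\|v(y)-v(x)\|^2\\
&\ge\frac{\tau^2/\kappa+(t-1)^2r^2}{2t(t+1)d(x)}\ \ge\ \frac{\min\{\tau^2/\kappa,r^2\}}{12\,d(x)} .
\end{aligned}
$$
The last inequality follows by distinguishing $t\le2$ from $t\ge2$. Together with (8), this yields
$$\sum_i\frac{\omega_i}{W}\min\{\tau_i^2/\kappa,r^2\}\le r^2/2 .$$
Thus $\tau_i^2\le\kappa r^2$ with probability at least $1/2$.

Suppose that this event occurs. Let $y'$ be the projection of $y$ on $S$, and put $b=y-y'$. Then $\langle g,b\rangle=0$ and $\|b\|^2\le\kappa r^2$. For $\alpha=1/(25\kappa)$, the point
$$x+\alpha(y'-x)=\alpha y+(1-\alpha)\Big(x-\frac{\alpha}{1-\alpha}b\Big)$$
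lies in $S$. By convexity and (7), the value of $G$ there is at most
$$G(x)-\frac{\alpha\mu}{24}+\frac{\alpha^2\kappa\mu}{2(1-\alpha)}\le G(x)-\frac{\alpha\mu}{48}=G(x)-2\eta .$$
Hence the step succeeds. $\square$

The algorithm starts at any $x_0$ with $F_0=F(x_0)>0$. Stage $j=0,1,\dots$ uses $r_j=2^{1-j}F_0/\Lambda$. It repeats steps until, within that stage, the number of failures exceeds three times the number of successes by $9$.

**Theorem 4.** *Consider a Weber problem with distance functions of type $(k,\kappa)$. The first $T$ stages take an expected number $O(\kappa T)$ of steps, and the resulting point satisfies*
$$\mathbb E\,F(x)\le F^*+36\cdot2^{-T}F_0 .$$
*Throughout these stages, $G(x,r)\le3F_0$ and $\eta\ge16^{-T}F_0/(14400\kappa)$.*

*Proof.* We have $G(\cdot,r_0)\ge\Lambda r_0=2F_0$, and $G(x_0,r_0)\le3F_0$ by (4). Therefore $F_0\le D(r_0)\le3F_0$. Lemma 4 gives
$$4^{-j}F_0\le D(r_j)\le3\cdot2^{-j}F_0 .$$
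The current value of $G$ never increases. The last assertion now follows from the lower bound on $\mu$.

Let $\rho_j$ be the ratio $\Delta/D$ at the start of stage $j$, so that $\rho_0\le3$. By Lemma 4, each success in that stage lowers $\Delta$ by at least $D/(4800\kappa\rho_j)$. The stage therefore has at most $4800\kappa\rho_j^2$ successes, and at most $19200\kappa\rho_j^2+9$ steps.

Let $C$ count the failures minus three times the successes in the stage. Stop this process when the stage ends or $\Delta\le2D$. By Lemma 5, $(3/2)^C$ is then a supermartingale, because $\frac12\cdot\frac32+\frac12\cdot\frac8{27}<1$. Conditionally on the past, the stage thus ends with $\Delta>2D$ with probability at most $(2/3)^9<1/32$.

Halving $r$ multiplies $\Delta/D$ by at most $4$. Hence
$$\mathbb E\rho_{j+1}^2\le64+\tfrac12\mathbb E\rho_j^2,$$
and so $\mathbb E\rho_j^2\le128$ for all $j$. This bounds the expected number of steps. The error bound follows from $F(x)-F^*\le\rho_TD(r_T)$. $\square$

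*The Weber problem with lines and flats*

We count arithmetic operations, comparisons, square roots and random draws at unit cost. Each flat is given by a point and a basis.

**Corollary 1.** *Let $f_1,\dots,f_m$ be the Euclidean distances to flats of dimension at most $k$ in $\mathbb R^n$, and let $0<\varepsilon\le1/2$. For any positive weights, a point with $\mathbb E\,F(x)\le(1+\varepsilon)F^*$ can be computed in expected time*
$$O\Big(mn(k+1)^2\log\frac1\varepsilon+m(k+1)^4\log\frac1\varepsilon\,\log\frac m\varepsilon\Big).$$

*Proof.* First orthonormalize the bases, in time $O(mnk^2)$. Parametrize a flat of dimension at most $k+2$ as $x+Jy$, where $J$ is a matrix. Each $f_i^2$ is a quadratic polynomial in $y$. All these polynomials are obtained in time $O(mn(k+1)^2)$. After that, a value and a subgradient of $G$ on the flat cost $O(m(k+1)^2)$.

Put $\|y\|_*^2=\sum_iw_i^2\operatorname{dist}(Jy,L_i)^2$. The function $G$ is constant along the kernel of this seminorm. Discard the kernel and choose coordinates in which $\|\cdot\|_*$ is Euclidean. Then $G$ is $\sqrt m$-Lipschitz in $y$, and
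$$G(x+Jy,r)+G(x,r)\ge\sum_iw_i\operatorname{dist}(Jy,L_i)\ge\|y\|_* .$$
A minimizer therefore lies in the ball of radius $2G(x,r)$. By the last assertion of Theorem 4, the ellipsoid method carries out a step in $O((k+1)^2(T+\log m))$ iterations.

It remains to choose $x_0$. Draw $i$ with probability $w_i/\Lambda$, and let $S=a_i+L_i$. Projecting a fixed point $y$ on $S$ raises $F$ by at most $\Lambda f_i(y)$, and this quantity has expectation $F(y)$. Hence $\mathbb E\min_SF\le2F^*$.

A minimizer $\hat x$ of $\sum_jw_j^2f_j^2$ on $S$ satisfies $F(\hat x)\le\sqrt m\min_SF$. Starting there, apply the ellipsoid method as above, with $r=0$ and error $F(\hat x)/\sqrt m$. It finds $x_0$ with $F_0\le2\min_SF$, so that $\mathbb EF_0\le4F^*$. If $F(\hat x)$ or $F_0$ is zero, we stop at that point. Otherwise we apply Theorem 4 with $T=\lceil\log_2(144/\varepsilon)\rceil$. $\square$

Notice that the running time does not depend on the weights, on the angles between the flats, or on the distance to an optimal solution.

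*Remark 3.* For arbitrary distance functions of type $(k,\kappa)$, suppose that a bound $R$ is known for the diameter of $\{F\le3F_0\}$. Each step can then use the ellipsoid method on a ball of radius $R$, with Lipschitz constant $\Lambda$. By Theorem 4, expected error $\varepsilon F_0$ is reached with $O(K)$ rounds and $O((m+k)nK)$ further operations in expectation, where
$$K=\kappa(k+1)^2\log\frac1\varepsilon\,\log\Big(\frac\kappa\varepsilon\Big(2+\frac{\Lambda R}{F_0}\Big)\Big).$$

## 6 Concluding remarks

For Euclidean or round distances with fixed $\kappa$, and zero-distance regions in known flats of dimension $k$, a location problem needs no more rounds, up to a constant, than a general convex problem in $k+1$ variables. This holds for any number of facilities, any ambient dimension and any finite monotone globalizing gauge.

We have bounded the running time only for the Weber problem. Gauges with infinite values or nondifferentiable squares, such as general polyhedral gauges, are outside our assumptions. We have not determined the optimal dependence on $\kappa$. It also remains open whether the lower bound holds for Euclidean distances to convex sets when arbitrary points may be projected.
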